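\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\data}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Certifying Per-Instance Unlearning of Points and Groups\\ from One Training Run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the gradients seen during one run of noisy stochastic gradient descent suffice to
certify how long a forget set takes to unlearn. The loss may be non-convex, the mini-batches
random, and the forget set arbitrary. This strengthens the theorem of \citet{sep}, which covers
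one data point and depends on moments over all possible training runs. Our privacy loss is
evaluated on the realized trajectory and discounts early steps geometrically. The leading
coefficient of the number of fine-tuning steps drops by a factor $2\alpha$ at R\'enyi order
$\alpha$, and restarting from a checkpoint selected by the same loss removes their irreducible
error term. For groups, we bound the one-step loss in closed form from the Gram matrix of the
gradients and, near order one and for gradients below the noise level, determine it up to
absolute constants. Lower bounds show that the resulting unlearning time is the best that this
Gram matrix and the log-Sobolev constant can certify, up to a doubly logarithmic term.
\end{abstract}

\section{Introduction}

Machine unlearning asks for a model that could have been trained without a given \emph{forget
set}, at a fraction of the cost of training again. A simple approach is to continue noisy
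gradient descent on the remaining data. Some points leave far more trace in a model than others,
so the number of steps should depend on what is being deleted.

\citet[Cor.~4.4]{sep} gave such a result for non-convex losses. They showed that a point $x$ is
$(\alpha,\delta)$-R\'enyi unlearned after
\begin{equation}\label{eq:old}
k\ \ge\ \frac{2\alpha}{C}\,
\ln\frac{B_\alpha P(x,4\alpha)+C_\alpha\eps_{4\alpha-1}}{\delta-\eps_{2\alpha-1}}
\end{equation}
steps. Here $C$ is the convergence rate of \citet{chien}, $P$ is the per-instance privacy loss of
\citet{thudi}, $\eps_a$ is the order-$a$ distance to stationarity after $T$ training steps, and
$B_\alpha,C_\alpha$ depend only on $\alpha$.

Three things limit \eqref{eq:old} as a certificate. First, $P$ consists of exponential moments
over all training runs that could have occurred, and estimating it from the one that did occur
carries no guarantee. Second, $P$ accumulates with $T$, while $T$ must be large for
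$\eps_{2\alpha-1}$ to fall below $\delta$. Third, the result concerns a single point, and its
authors pose a tight analysis of groups as an open problem. Later per-instance certificates
\citep{ben} require convexity and deterministic batches, and treat noisy training only for ridge
regression.

We address all three limitations, with no assumption beyond those behind \eqref{eq:old}. Our
contributions are the following.
\begin{itemize}
\item \textbf{Accounting Along the Realized Trajectory.} We prove a last-iterate privacy
inequality in which each step is charged at the weights actually visited, and each charge decays
geometrically afterwards (Theorem~\ref{thm:path}).

\item \textbf{Shorter Unlearning Times, Certified from One Run.} In Theorem~\ref{thm:main}, the
coefficient $2\alpha/C$ becomes $1/C$, the order $4\alpha$ becomes any order above one, and the
floor $\eps_{2\alpha-1}$ becomes $\eps_{\alpha'}$ for any $\alpha'>\alpha$. The number of steps
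may be computed from the training run itself. With rewinding there is no floor.

\item \textbf{A Two-Sided Formula for Groups.} We control the one-step privacy loss of a
subsampled group by a sum over pairs of its gradients. We also give matching upper and lower
bounds whose constants do not depend on group size, dimension, or sampling rate
(Theorem~\ref{thm:group}).

\item \textbf{Matching Lower Bounds.} For every Gram matrix of gradients below the noise level,
we find the optimal certifiable unlearning time with its leading constant
(Theorem~\ref{thm:lower}). The general lower bound uses an update that is not a gradient.
Quadratic losses attain the same leading constant unless the forget gradients sum to zero, in
which case they attain half of it.
\end{itemize}

\section{Related Work}

\paragraph{Unlearning}
\citet{chien} analyze noisy fine-tuning through log-Sobolev inequalities and worst-case
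sensitivity. We use their setting, and the device of splitting the noise of each step that
appears there and in \citet{ye}. \citet{kol} and \citet{mu} give other worst-case certificates for
non-convex models, and the idea of rewinding to a checkpoint is from the latter.

Besides \citet{sep}, the closest work is \citet{ben}. They calibrate unlearning noise to a
discounted sum of per-instance gradient norms, for points and for groups. Their update map must
be non-expansive and their sensitivity bounds deterministic. Under noisy training they obtain such
bounds, with high probability, for ridge regression, and they single out random mini-batches as an
obstacle to quantitative per-instance certificates. Our results need none of these restrictions.
Sequential group deletions for strongly convex losses are studied by \citet{ben2}.

The rate $1/C$ comes from hypercontractivity. This was used for the Langevin diffusion by
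\citet{cao}, and \citet{kook} proved the heat-flow version that we apply, deducing the analogous
speed-up for the proximal sampler. We claim no novelty for that ingredient.

\paragraph{Per-Instance Differential Privacy}
The composition theorem of \citet{thudi} and the R\'enyi filter of \citet{feldman} protect the
whole trajectory, so they never discount a past step. Without discounting, our
Theorem~\ref{thm:path} reduces to the supermartingale argument of \citet{feldman}. What is new is
that such fully adaptive accounting is compatible with forgetting by the last iterate. Our sum over
levels in Theorem~\ref{thm:main}(b) is in the spirit of the odometers of \citet{lecuyer}.

For the subsampled Gaussian mechanism, \citet{ganesh} and \citet{sch} give tight worst-case group
guarantees, which depend only on the size of the group and a bound on its gradients. Gram matrices
appear in the integer-order accountant of \citet{sk} for random allocation. Our proof uses the
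I--MMSE identity \citep{guo}, which also underlies a recent fourth-moment bound on the KL
divergence of a Gaussian convolution (arXiv:2612.48437), together with the entropy method for
convex functions \citep[Ch.~6]{blm}.

\section{Preliminaries and Problem Setup}

Fix a dataset $\data$, a forget set $\data_F\subseteq\data$, and the retain set
$\data'=\data\setminus\data_F$. For $a>1$, write $a^*=a/(a-1)$ and
$D_a(\mu\|\nu)=\frac1{a-1}\ln\E_\nu(d\mu/d\nu)^a$. Let $\|\cdot\|_{p,\nu}$ be the $L^p(\nu)$ norm.
Duality of $L^a$ and $L^{a^*}$ gives
\begin{equation}\label{eq:dual}
\exp\big(D_a(\mu\|\nu)/a^*\big)=\sup\{\E_\mu h:\ h\ge0,\ \|h\|_{a^*,\nu}\le1\}.
\end{equation}
Applying this twice gives the weak triangle inequality \citep{mironov}:
\begin{equation}\label{eq:tri}
D_a(\mu\|\nu)\le a_2^*\,D_{a_1}(\mu\|\lambda)+D_{a_2}(\lambda\|\nu)
\qquad\text{whenever } a_1^*a_2^*=a^*.
\end{equation}
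We also use monotonicity and continuity in the order, data processing, and lower semicontinuity
\citep{erven}.

A law $\nu$ satisfies the log-Sobolev inequality $\mathrm{LSI}(c)$ if
$\Ent_\nu(e^f)\le\frac c2\E_\nu[|\nabla f|^2e^f]$ for all smooth $f$. The law $N(0,cI)$ satisfies
$\mathrm{LSI}(c)$. Constants add under convolution, and an $L$-Lipschitz map multiplies them by at
most $L^2$.

\subsection{Learning and Unlearning with Noisy Stochastic Gradient Descent}\label{sec:setup}

One step on a dataset $\mathcal S$ maps $w$ to
\begin{equation}\label{eq:step}
\Pi\Big(w-\eta\Big[r(w)+\sum_{x\in\mathcal S}B_x\,g(x,w)+\sigma Z\Big]\Big).
\end{equation}
Here $\Pi$ projects onto a closed convex set, $g(x,w)$ is the gradient contributed by $x$, and $r$
is a data-independent term such as weight decay. The variables $Z\sim N(0,I)$ and
$B_x\sim\mathrm{Bernoulli}(q)$ are independent and drawn afresh at each step; $q=1$ is full-batch
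training. As in the definition of $P$, the step size $\eta$ is the same on both datasets. We only
need $g$ and $r$ to be measurable, so clipping is allowed.

Let $W_0,\dots,W_T$ be the training run on $\data$, and let $\mu_T$ be the law of $W_T$. Let $K$ be
the kernel of one step on $\data'$. We write $\nu_t$ for the law after $t$ steps on $\data'$ from
the same initial law, and $\rho_k=\mu_TK^k$ for the law after $k$ steps of fine-tuning. Following
\citet{sep}, a procedure \emph{$(\alpha,\delta)$-unlearns} $\data_F$ if the law $\rho$ of its output
satisfies $D_\alpha(\rho\|\nu_T)\le\delta$. Finally, $\pi$ is a stationary law of $K$, and $\eps_a$
is a finite upper bound on $\max\{D_a(\pi\|\nu_T),D_a(\nu_T\|\pi)\}$.

For a \emph{split} $\gamma\in[0,1]$, we factor \eqref{eq:step} into two stages. The first takes the
gradient step with noise $\sqrt\gamma\,\sigma Z$ and does not project. Its kernel is $M$ on $\data$
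and $M'$ on $\data'$. The second, $H$, adds $N(0,(1-\gamma)\eta^2\sigma^2I)$ and projects. Thus
$K=M'H$.

\begin{definition}[Forgetting Factor]
A number $\theta\in(0,1)$ is a \emph{forgetting factor at split} $\gamma<1$ if $\pi M'$ and all the
laws $\nu_tM'$ satisfy $\mathrm{LSI}\big(\frac{\theta}{1-\theta}(1-\gamma)\eta^2\sigma^2\big)$. By
convention, $1$ is a forgetting factor at every split.
\end{definition}

For fine-tuning, we fix a forgetting factor $\theta=e^{-C}<1$ at any split. For training, we fix a
forgetting factor $\vartheta\le1$ at a split $\gamma>0$, and put $s^2=\gamma\sigma^2$. Such factors
are available under the hypotheses of \eqref{eq:old}.
\begin{itemize}
\item Suppose the domain is a ball and the gradients are bounded, so that the noiseless step lands
in a ball of some radius $R$. A law on that ball convolved with $N(0,vI)$ satisfies
$\mathrm{LSI}(6(4R^2+v)e^{4R^2/v})$ \citep{ccn}. Hence some $\theta=\vartheta<1$ works at
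$\gamma=1/2$, for every $q$ and without convexity.
\item Suppose $q=1$, the retain objective is $L$-smooth, and $\pi$ and the $\nu_t$ satisfy
$\mathrm{LSI}(c)$. Put $\tau=1+(1+\eta L)^2c/(\eta\sigma)^2$. Then we may take $\theta=1-1/\tau$ at
split $0$ and $\vartheta=1-(1-\gamma)/\tau$ at split $\gamma$. The resulting
$C=\ln\big(1+\eta^2\sigma^2/((1+\eta L)^2c)\big)$ is the rate that \citet[Thm.~3.2]{chien} obtain
from the same $c$.
\end{itemize}

\section{Per-Instance Unlearning Analysis from One Run}

\subsection{Convergence Analysis}

We use the following result, stated with an upper bound on the log-Sobolev constant.

\begin{theorem}[{\citealp[Thm.~1.2]{kook}}]\label{thm:kv}
Let the law of $X$ satisfy $\mathrm{LSI}(c)$, and let $Y=X+\sqrt v\,Z$ with $Z$ independent of $X$.
If $a>1$ and $b-1=\frac{c}{c+v}(a-1)$, then $\|\E[f(X)\mid Y]\|_a\le\|f(X)\|_b$ for all $f$.
\end{theorem}

For $1<\alpha<\alpha'$, define
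\[
A=\frac{\alpha\alpha'}{\alpha'-\alpha},\qquad
\bar\alpha=\frac{\alpha(\alpha'-1)}{\alpha'-\alpha}<A .
\]

\begin{corollary}\label{cor:conv}
Let $a>1$ and $\beta_k=1+\theta^k(a-1)$. For all $h\ge0$,
\begin{equation}\label{eq:conv}
\|K^kh\|_{\beta_k^*,\pi}\le\|h\|_{a^*,\pi},\qquad
D_a(\rho_k\|\pi)\le\frac{a\theta^k}{\beta_k}D_{\beta_k}(\mu_T\|\pi).
\end{equation}
In particular, with $a=\bar\alpha$,
\begin{equation}\label{eq:conv2}
D_\alpha(\rho_k\|\nu_T)\le\frac{A\theta^k}{\beta_k}D_{\beta_k}(\mu_T\|\pi)+\eps_{\alpha'}.
\end{equation}
\end{corollary}

The proof is in Appendix~\ref{app:conv}. For $\alpha'=2\alpha-1$ we have $a=2\alpha$, and the
weighted AM--GM inequality gives $a\theta^k/\beta_k\le e^{-Ck/(2\alpha)}$. So \eqref{eq:conv2},
followed by \eqref{eq:tri}, implies Corollary~4.1 of \citet{sep} at every $k$. It also shows that
training only has to be controlled at orders $\beta_k$ that tend to one. This will matter for groups.

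\subsection{Unlearning Arbitrary Forget Sets}

\begin{definition}[Realized Privacy Loss]
Let $S_w=\sum_{x\in\data_F}B_x\,g(x,w)$. For $b>1$, the \emph{one-step loss} at $w$ is
\[
j_b(w)=\sup_{1<a\le b}\frac1a\,D_a(S_w+sZ\,\|\,sZ).
\]
The \emph{realized privacy loss} after $n$ steps, and its exponential mean at time $T$, are
\[
V_n(b)=\sum_{t=0}^{n-1}\vartheta^{\,n-t}\,j_{1+\vartheta^{n-t}(b-1)}(W_t),\qquad
Q(b)=\frac{\ln\E\,e^{b(b-1)V_T(b)}}{b(b-1)}.
\]
\end{definition}

The normalization of $j_b$ is that of truncated concentrated privacy \citep{bun}. With full
batches, $j_b(w)=|\sum_{x\in\data_F}g(x,w)|^2/(2s^2)$. Section~\ref{sec:group} treats mini-batches.
Since $j_b$ is nondecreasing in $b$, the running sum $v\leftarrow\vartheta(v+j_b(W_t))$, started at
zero, bounds $V_n(b)$ from above.

The next theorem says that the realized loss pays for the whole difference between training and
retraining, even if the forget set is switched on and off adaptively.

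\begin{theorem}\label{thm:path}
Let $X_0\sim\nu_0$. At time $t$, take a step on $\data$ if $\chi_t=1$ and on $\data'$ if $\chi_t=0$,
where $\chi_t$ is a function of $X_0,\dots,X_t$. For $b>1$, put $b_t=1+\vartheta^{T-t}(b-1)$ and
$V=\sum_{t<T}\chi_t\vartheta^{T-t}j_{b_t}(X_t)$. Then, for every $h\ge0$,
\begin{equation}\label{eq:path}
\E\big[h(X_T)\,e^{-(b-1)V}\big]\le\|h\|_{b^*,\nu_T}.
\end{equation}
Consequently, $V\le v$ almost surely implies $D_b(\mathrm{Law}(X_T)\|\nu_T)\le bv$. Moreover,
$D_{(b+1)/2}(\mu_T\|\nu_T)\le b\,Q(b)$.
\end{theorem}

The proof, in Appendix~\ref{app:path}, propagates $h$ backwards along the \emph{retraining} chain.
The resulting functions form a supermartingale along the \emph{training} chain once the realized
loss is deducted. Log-Sobolev inequalities are needed only for the unconditional retraining laws,
which is why adaptivity does no harm. We can now state the main result.

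\begin{theorem}\label{thm:main}
Fix $\data$, any $\data_F\subseteq\data$, and orders $\alpha'>\alpha>1$ and $b>1$. Each of the
following procedures $(\alpha,\delta)$-unlearns $\data_F$.
\begin{enumerate}
\item[(a)] \emph{Fixed number of steps.} For $\delta>\eps_{\alpha'}$, fine-tune $W_T$ for
\[
k\ \ge\ \frac1C\ln\Big(A\max\Big\{\frac{2bQ(b)+\eps_2}{\delta-\eps_{\alpha'}},\
\frac{b+3}{b-1}\Big\}\Big)\quad\text{steps.}
\]
\item[(b)] \emph{Number of steps read from the run.} For $\eps_{\alpha'}<\delta\le3$, compute
$N=\lceil\max\{2bV_T(b)+\eps_2,\,2b^*\}\rceil$ and fine-tune $W_T$ for
\[
k=\Big\lceil\frac1C\ln\frac{3AN}{\delta-\eps_{\alpha'}}\Big\rceil\quad\text{steps.}
\]
\item[(c)] \emph{Checkpoint read from the run.} For any $\delta>0$, let $n\le T$ be the largest
integer such that
\[
\sum_{t<n}\vartheta^{T-t}j_{1+\vartheta^{T-t}(\alpha-1)}(W_t)\le\delta/\alpha,
\]
and fine-tune $W_n$ for $T-n$ steps with fresh randomness.
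\end{enumerate}
Part (c) makes no use of $\pi$ or $\eps$. If $\vartheta<1$, its cost satisfies
\[
T-n\ \le\ \Big\lceil\frac{1}{\ln(1/\vartheta)}
\ln\max\Big\{\frac{\alpha\max_{t\le T}V_t(b)}{\delta},\ \frac{\alpha-1}{b-1},\ 1\Big\}\Big\rceil .
\]
All statements remain true if $j_b$ is replaced by an upper bound that is nondecreasing in $b$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. To compare with \eqref{eq:old}, take $\alpha'=2\alpha-1$
and $b=2$ in (a). The floor is then the same, and the coefficient of the logarithm is smaller by the
factor $2\alpha$. For one point and the trivial choice $\gamma=\vartheta=1$, H\"older's inequality
over the $T$ summands shows that $Q(2)$ is at most the order-$4\alpha$ composition bound of
\citet{thudi}, from which $P$ is taken. For $\vartheta<1$, both $V_T(b)$ and $Q(b)$ are at most
$\frac{\vartheta}{1-\vartheta}\sup_wj_b(w)$, however long we train. Parts (b) and (c) involve no
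expectation of the privacy loss at all.

The floor in (a) cannot be lowered for long fine-tuning. The proof uses $\eps_{\alpha'}$ only to
bound $D_{\alpha'}(\pi\|\nu_T)$, which tends to $D_\alpha(\pi\|\nu_T)$ as $\alpha'\downarrow\alpha$.
Conversely, when $\rho_k\to\pi$, lower semicontinuity gives
$\liminf_kD_\alpha(\rho_k\|\nu_T)\ge D_\alpha(\pi\|\nu_T)$.

\subsection{A Tight Group Unlearning Analysis}\label{sec:group}

It remains to evaluate $j_b$, which involves a mixture of up to $2^{|\data_F|}$ Gaussians. Fix $w$
and write $g_x=g(x,w)$. Let $G_{xy}=\langle g_x,g_y\rangle$ for $x,y\in\data_F$, and set
\[
\kappa=\|G\|_{\mathrm{op}},\qquad \bar q=\min\{q,1-q\},\qquad m=q\sum_xg_x,\qquad
\Sigma_s=\frac{q(1-q)}{s^2}\sum_xg_xg_x^\top .
\]
The following two quantities depend on the gradients only through $G$:
\[
\Phi(u)=\frac u2|m|^2+\frac{\bar q^{\,2}}2\sum_{x,y}\big(e^{uG_{xy}}-1-uG_{xy}\big),\qquad
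\Gamma_s=\frac{|m|^2}{s^2}+\tr\big[\Sigma_s^2(I+\Sigma_s)^{-1}\big].
\]
For $q\le1/2$, the first is simply $\frac{q^2}2\sum_{x,y}(e^{uG_{xy}}-1)$.

\begin{theorem}\label{thm:group}
Let $b>1$.
\begin{enumerate}
\item[(a)] If $(b-1)\kappa<s^2$, then
$\displaystyle j_b(w)\le\frac1b\,\Phi\Big(\frac{b}{s^2-(b-1)\kappa}\Big)$.
\item[(b)] If $\max_x|g_x|\le s$, $b\le2$, and $(b-1)\kappa\le s^2/2$, then
$\Gamma_s/4\le j_b(w)\le200\,\Gamma_s$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:group}. When gradients are bounded, the condition on $\kappa$ can
be met for a group of any size by taking $b$ near one. Theorem~\ref{thm:main} charges only
logarithmically in $1/(b-1)$ for this.

The formula separates groups that individual scores cannot. Consider $n$ gradients of equal norm
$\ell s$, with $\ell\le1$. Up to constants, $\Gamma_s$ is $n^2q^2\ell^2$ if they are aligned,
$nq^2\ell^2$ if they are orthogonal, and $nq^2(1-q)^2\ell^4$ if they form opposite pairs along
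orthogonal directions.

We next show that $\Gamma$ also governs the unlearning time. Fix $q,\eta,\sigma$, numbers $\tau\ge2$
and $T\ge\tau$, and a Gram matrix $G$ with $G_{xx}\le\sigma^2/2$. Consider all instances of
\eqref{eq:step} in which
\begin{itemize}
\item the forget gradients have Gram matrix $G$ at every $w$;
\item $\theta=e^{-C}=1-1/\tau$ is a forgetting factor at split $0$;
\item $\nu_0=\pi$, so that there is no error from non-stationarity.
\end{itemize}
Let $\mathcal E_k$ be the supremum of $D_\alpha(\rho_k\|\nu_T)$ over these instances. Write
$\Gamma=\Gamma_\sigma=\Gamma'+\Gamma''$, where $\Gamma'=|m|^2/\sigma^2$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] There is an absolute constant $c_0>0$ such that, if $k\ge\tau$ and
$\alpha\theta^k\max\{1,4\kappa/\sigma^2\}\le1$, then
\[
c_0\,\frac\tau k\,\alpha\tau\Gamma\theta^k\ \le\ \mathcal E_k\ \le\ 1600\,\alpha\tau\Gamma\theta^k .
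\]
\item[(b)] An instance with linear losses and weight decay satisfies, for every $k\ge0$,
\[
D_\alpha(\rho_k\|\nu_T)\ge
\frac{(1+\sqrt\theta)^2(1-\theta^{T/2})^2}{2}\,\alpha\tau\Gamma'\theta^k
+\frac{(1-\theta^T)^2}{4}\,\Gamma''\theta^{2k}.
\]
If $q=1$, then $\mathcal E_k\le(1+\theta)\,\alpha\tau\Gamma'\theta^k$ for every $k\ge0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Let $k^*$ be the least $k$ with $\mathcal E_k\le\delta$.
Data processing shows that $\mathcal E_k$ is nonincreasing, and $1\le C\tau\le2$. So when $\Gamma>0$
and $\delta$ is small enough, part (a) gives
\[
\ln\frac{\alpha\tau\Gamma}{\delta}-\ln\ln\frac{\alpha\tau\Gamma}{\delta}-O(1)
\ \le\ Ck^*\ \le\ \ln\frac{\alpha\tau\Gamma}{\delta}+O(1),
\]
with absolute implied constants. For full batches, the ratio of the two bounds in (b) tends to
$2(1+\theta)/(1+\sqrt\theta)^2$ as $T\to\infty$, for all $\alpha$ and $k$. This ratio tends to one as
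$\theta\to1$.

\section{Conclusion}

The privacy loss realized in one training run certifies unlearning by noisy fine-tuning, for
non-convex losses, random mini-batches, and arbitrary forget sets. For groups, it is determined by
the summed gradient and the spectrum of the Gram matrix.

Some limits remain. As in earlier work, the log-Sobolev constant is an input, and its worst-case
value for non-convex losses is exponentially large. The guarantee concerns the released weights and
not the running time. The accountant needs the forget gradients at every iterate, and rewinding
needs the iterates to be stored or reproducible. Finally, our tightness is over instances with a
given Gram matrix and forgetting factor. When the forget gradients sum to zero and the update must
be a gradient, a factor of two in the unlearning time is still open.

\section*{Impact Statement}

This work is theoretical and is meant to make deletion guarantees easier to verify. Realized privacy
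losses and stored checkpoints depend on the deleted data, and should be protected accordingly.

\appendix

\section{Proofs}

\subsection{Corollary~\ref{cor:conv}}\label{app:conv}

\begin{proof}
Let $\theta_0$ be a forgetting factor at some split, and let $\lambda$ be $\pi M'$ or one of the
$\nu_tM'$ at that split. We first show that, for $h\ge0$,
\begin{equation}\label{eq:hyper}
\|Hh\|_{b^*,\lambda}\le\|h\|_{a^*,\lambda H}\qquad\text{when } b-1=\theta_0(a-1).
\end{equation}
If $\theta_0=1$, this is Jensen's inequality. Otherwise take $X\sim\lambda$ and
$v=(1-\gamma)\eta^2\sigma^2$ in Theorem~\ref{thm:kv}, so that $c/(c+v)=\theta_0$. For $f\ge0$ with
$\|f\|_{b,\lambda}\le1$, H\"older's inequality gives
\[
\E[f(X)\,Hh(X)]=\E\big[\E[f(X)\mid Y]\,h(\Pi Y)\big]\le\|h\|_{a^*,\lambda H}.
\]
Taking the supremum over $f$ proves \eqref{eq:hyper}.

Now take $\theta_0=\theta$. By Jensen's inequality and \eqref{eq:hyper},
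$\|Kh\|_{b^*,\pi}\le\|Hh\|_{b^*,\pi M'}\le\|h\|_{a^*,\pi}$. Iterating gives the first claim in
\eqref{eq:conv}. If $\|h\|_{a^*,\pi}\le1$, then \eqref{eq:dual} gives
$\E_{\rho_k}h=\E_{\mu_T}K^kh\le\exp(D_{\beta_k}(\mu_T\|\pi)/\beta_k^*)$. The second claim follows
because $a^*/\beta_k^*=a\theta^k/\beta_k$.

Finally, $\bar\alpha^*(\alpha')^*=\alpha^*$ and $(\alpha')^*=A/\bar\alpha$. So for every law $\rho$,
\eqref{eq:tri} gives
\begin{equation}\label{eq:last}
D_\alpha(\rho\|\nu_T)\le\frac{A}{\bar\alpha}\,D_{\bar\alpha}(\rho\|\pi)+\eps_{\alpha'},
\end{equation}
and \eqref{eq:conv2} follows.
\end{proof}

\subsection{Theorem~\ref{thm:path}}\label{app:path}

\begin{proof}
By monotone convergence we may assume that $h$ is bounded. Define, backwards in time,
\[
h_T=h,\qquad h_t=\Big(M'\big[(Hh_{t+1})^{b_t^*}\big]\Big)^{1/b_t^*}.
\]
Since $b_t-1=\vartheta(b_{t+1}-1)$, inequality \eqref{eq:hyper} gives
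\[
\|h_t\|_{b_t^*,\nu_t}=\|Hh_{t+1}\|_{b_t^*,\nu_tM'}\le\|h_{t+1}\|_{b_{t+1}^*,\nu_{t+1}}.
\]
Therefore $\E h_0(X_0)\le\|h_0\|_{b_0^*,\nu_0}\le\|h\|_{b^*,\nu_T}$.

The laws $M(w,\cdot)$ and $M'(w,\cdot)$ are the images of $S_w+sZ$ and $sZ$ under the same random
map, namely $y\mapsto w-\eta[r(w)+\sum_{x\in\data'}B_xg(x,w)+y]$. By data processing, their
divergence of order $b_t$ is at most $b_tj_{b_t}(w)$. Then \eqref{eq:dual} and Jensen's inequality
give, respectively,
\[
MHh_{t+1}(w)\le e^{(b_t-1)j_{b_t}(w)}h_t(w),\qquad M'Hh_{t+1}(w)\le h_t(w).
\]
As $\chi_t$ is determined by $X_0,\dots,X_t$, the process
\[
h_t(X_t)\exp\Big(-\sum_{i<t}\chi_i(b_i-1)j_{b_i}(X_i)\Big)
\]
is a supermartingale. At $t=T$ the sum equals $(b-1)V$. This proves \eqref{eq:path}.

If $V\le v$, then $\E h(X_T)\le e^{bv/b^*}\|h\|_{b^*,\nu_T}$, and \eqref{eq:dual} gives the bound
$bv$. For the last claim, take $\chi_t\equiv1$ and $a=(b+1)/2$, so that $a^*=b^*(b+1)/b$. By
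H\"older's inequality and \eqref{eq:path},
\begin{align*}
\E h(W_T)&\le\Big(\E\big[h(W_T)^{(b+1)/b}e^{-(b-1)V}\big]\Big)^{b/(b+1)}
\Big(\E e^{b(b-1)V}\Big)^{1/(b+1)}\\
&\le\|h\|_{a^*,\nu_T}\,e^{bQ(b)/a^*}.
\end{align*}
Apply \eqref{eq:dual} once more.
\end{proof}

\subsection{Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
In (a) and (b), let $a=\bar\alpha$ and $\beta_k=1+\theta^k(a-1)$.

\emph{(a)} Put $\beta=1+(b-1)/(b+3)$, so that $\beta^*=2\,((b+1)/2)^*$. By \eqref{eq:tri} and
Theorem~\ref{thm:path},
\[
D_\beta(\mu_T\|\pi)\le2D_{(b+1)/2}(\mu_T\|\nu_T)+D_2(\nu_T\|\pi)\le2bQ(b)+\eps_2.
\]
The second entry of the maximum ensures $\beta_k\le\beta$, because $a-1<A$. The first ensures
$A\theta^k(2bQ(b)+\eps_2)\le\delta-\eps_{\alpha'}$. Now apply \eqref{eq:conv2}.

\emph{(b)} Put $\xi=(\delta-\eps_{\alpha'})/(3A)$ and $\zeta=(a-1)\xi$. Then $\zeta\le1$ since
$\delta\le3$. For an integer $i\ge1$, let $k_i$ be the number of steps taken when $N=i$, and let
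$p_i=\beta_{k_i}^*$. We have $\theta^{k_i}\le\xi/i$, so $1/p_i\le\beta_{k_i}-1\le\zeta/i$.

Fix $h\ge0$ with $\|h\|_{a^*,\pi}\le1$, and define
\[
f=\sum_{i\ge1}e^{-i}\,(K^{k_i}h)^{p_i}.
\]
By \eqref{eq:conv}, $\E_\pi f\le1$. By \eqref{eq:dual} at order two,
$\E_{\nu_T}f^{1/2}\le e^{\eps_2/2}$. Applying \eqref{eq:path} to $f^{1/(2b^*)}$ shows that
\[
U=\Big(f(W_T)\,e^{-2bV_T(b)-\eps_2}\Big)^{1/(2b^*)}\quad\text{satisfies}\quad\E U\le1.
\]
The definition of $N$ gives $f(W_T)\le e^NU^{2b^*}$, $N/p_N\le\zeta$, and $2b^*/p_N\le\zeta$. Hence
\[
K^{k_N}h(W_T)\le\big(e^Nf(W_T)\big)^{1/p_N}\le\big(e^{2N}U^{2b^*}\big)^{1/p_N}
\le e^{2\zeta}(1+U)^\zeta .
\]
The expectation of the left side is $\E_\rho h$, where $\rho$ is the output law. By concavity,
$\E_\rho h\le e^{2\zeta}2^\zeta\le e^{3\zeta}$. Thus $D_a(\rho\|\pi)\le3\zeta a^*=3a\xi$, and
\eqref{eq:last} gives $D_\alpha(\rho\|\nu_T)\le3A\xi+\eps_{\alpha'}=\delta$.

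\emph{(c)} Let $X_t=W_t$ for $t\le n$, and continue with the fine-tuning iterates up to time $T$. The
summands defining $n$ are nonnegative. So, for $t<T$, we have $t<n$ exactly when
\[
\sum_{i\le t}\vartheta^{T-i}j_{1+\vartheta^{T-i}(\alpha-1)}(X_i)\le\delta/\alpha .
\]
Thus $\chi_t=\mathbf 1\{t<n\}$ is a function of $X_0,\dots,X_t$, and Theorem~\ref{thm:path} applies
at order $\alpha$ with $V\le\delta/\alpha$. This proves the guarantee.

Let $k$ be the stated bound on the cost. We may assume $k\le T$. Since
$\vartheta^k(\alpha-1)\le b-1$, the sum over $t<T-k$ is at most $\vartheta^kV_{T-k}(b)$, which is at
most $\delta/\alpha$. Hence $n\ge T-k$.

These arguments use only that $j_b$ is nondecreasing in $b$ and that $bj_b(w)$ bounds
$D_b(S_w+sZ\|sZ)$. This proves the final sentence of the theorem.
\end{proof}

\section{Group Privacy Analysis}\label{app:group}

Write $S=\sum_xB_xg_x$. For $u>0$ let $Y=uS+\sqrt u\,Z$. The density of $Y$ relative to $N(0,uI)$ is
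\[
L_u(y)=\E\exp\big(\langle S,y\rangle-u|S|^2/2\big).
\]
The function $\ln L_u$ is convex, and its gradient $\widehat S(y)=\E[S\mid Y=y]$ is bounded. Let
$F(a,u)=D_a(S+u^{-1/2}Z\,\|\,u^{-1/2}Z)$, and let $F(1,u)$ be the KL divergence. Then
$F(a,u)=\frac1{a-1}\ln\E L_u(Y)^{a-1}$. Since $S$ takes finitely many values, $F$ is continuous for
$a\ge1$ and smooth for $a>1$, and we may differentiate under the expectation.

Evaluated along a standard Brownian motion at time $u$, $L_u$ is a finite mixture of exponential
martingales. It\^o's formula for $L^a$ and for $L\ln L$ gives
\begin{equation}\label{eq:du}
\partial_uF(a,u)=\frac a2J(a,u),\qquad
J(a,u)=\frac{\E[L_u(Y)^{a-1}|\widehat S(Y)|^2]}{\E L_u(Y)^{a-1}},\qquad a\ge1.
\end{equation}
The case $a=1$ is the I--MMSE identity. Our first lemma trades R\'enyi order for noise.

\begin{lemma}\label{lem:trade}
If $b>1$ and $(b-1)\kappa<s^2$, then $F(b,s^{-2})\le F(1,u_b)$, where $u_b=b/(s^2-(b-1)\kappa)$.
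\end{lemma}

\begin{proof}
Let $\psi$ be convex and differentiable on $[0,1]$, and let $B$ be Bernoulli. Put
$\psi_0=\min\{\psi(0),\psi(1)\}$ and $z=\psi(B)-\psi_0$. Convexity gives $0\le z\le|\psi'(B)|$. Using
$\Ent(X)\le\E[X\ln(X/t)-X+t]$ with $t=e^{\psi_0}$, we get
\[
\Ent(e^{\psi(B)})\le\E\big[e^{\psi(B)}(z-1+e^{-z})\big]\le\tfrac12\E\big[e^{\psi(B)}\psi'(B)^2\big].
\]
Now let $\psi=(a-1)\ln L_u(u\sum_xB_xg_x+\sqrt uZ)$, which is convex in each $B_x$. Tensorization of
entropy, the last display, and the Gaussian log-Sobolev inequality give
\begin{align*}
\Ent(e^\psi)&\le\frac{(a-1)^2}2\,
\E\Big[e^\psi\Big(u|\widehat S|^2+u^2\sum_x\langle g_x,\widehat S\rangle^2\Big)\Big]\\
&\le\frac{(a-1)^2}{2}\,u(1+\kappa u)\,\E\big[e^\psi|\widehat S|^2\big].
\end{align*}
Direct differentiation gives $\partial_aF=\Ent(e^\psi)/((a-1)^2\E e^\psi)$. With \eqref{eq:du},
\[
\partial_aF\le\frac{u(1+\kappa u)}{a}\,\partial_uF .
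\]
For $a\in[1,b]$, define $u(a)>0$ by $1/u(a)+\kappa=a(s^2+\kappa)/b$. Then $u'=-u(1+\kappa u)/a$, so
$F(a,u(a))$ is nonincreasing. Since $u(b)=s^{-2}$ and $u(1)=u_b$, the claim follows.
\end{proof}

Let $\bar F(u)$ denote $F(1,u)$ with $S$ replaced by $S-m$. Translation preserves differential
entropy, so $F(1,u)=\frac u2|m|^2+\bar F(u)$.

\begin{lemma}\label{lem:pair}
$\bar F(u)\le\frac{\bar q^{\,2}}2\sum_{x,y}(e^{uG_{xy}}-1-uG_{xy})$. Equivalently,
$F(1,u)\le\Phi(u)$.
\end{lemma}

\begin{proof}
Replacing each $(B_x,g_x)$ by $(1-B_x,-g_x)$ preserves $S-m$ and $G$, so we may assume $\bar q=q$.
Let $Y_x=Y-uB_xg_x$ and $E_x=\exp(\sqrt u\langle g_x,Z\rangle-u|g_x|^2/2)$. For bounded $h$, a shift
of the Gaussian variable gives
\begin{align*}
\E[(B_x-q)h(Y)]&=q(1-q)\,\E[h(Y_x+ug_x)-h(Y_x)]\\
&=q(1-q)\,\E[(E_x-1)h(Y_x)]=q\,\E[(1-B_x)(E_x-1)h(Y)].
\end{align*}
Hence $\widehat S(Y)-m$ is the conditional expectation, given $Y$, of $q\sum_x(1-B_x)(E_x-1)g_x$. We
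have $\E[(E_x-1)(E_y-1)]=e^{uG_{xy}}-1$, and every product $G_{xy}(e^{uG_{xy}}-1)$ is nonnegative. By
Jensen's inequality and the independence of $Z$ from the $B_x$,
\[
\E|\widehat S(Y)-m|^2\le q^2\sum_{x,y}G_{xy}\big(e^{uG_{xy}}-1\big).
\]
By \eqref{eq:du}, the left side equals $2\bar F'(u)$. Integrate from $u=0$.
\end{proof}

\begin{lemma}\label{lem:low}
Let $X$ be finitely supported and independent of $Z$, with mean $v$ and covariance $\Sigma$. For
$a>1$,
\[
D_a(X+Z\,\|\,Z)\ge\frac a2|v|^2+\frac14\tr\big[\Sigma^2(I+\Sigma)^{-1}\big].
\]
\end{lemma}

\begin{proof}
Let $\mu$, $\nu$, and $\lambda$ be the laws of $X+Z$, $Z$, and $X+Z+(a-1)v$. Jensen's inequality under
$\lambda$ gives $D_a(\mu\|\nu)\ge\KL(\lambda\|\nu)-a^*\KL(\lambda\|\mu)$. By data processing,
$\KL(\lambda\|\mu)\le(a-1)^2|v|^2/2$. Gaussians maximize entropy for a given covariance, so
\[
\KL(\lambda\|\nu)\ge\tfrac12a^2|v|^2+\tfrac12\big(\tr\Sigma-\ln\det(I+\Sigma)\big).
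\]
Finish with $t-\ln(1+t)\ge t^2/(2(1+t))$ for $t\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
\emph{(a)} For $1<a\le b$, Lemmas~\ref{lem:trade} and~\ref{lem:pair} give
\[
\frac{F(a,s^{-2})}a\le\frac{\Phi(u_a)}a=\frac{\Phi(u_a)}{u_a}\cdot\frac1{s^2-(a-1)\kappa}.
\]
The function $\Phi$ is convex and nonnegative, with $\Phi(0)=0$. So both factors on the right are
nondecreasing in $a$, and the bound is largest at $a=b$.

\emph{(b)} The lower bound is Lemma~\ref{lem:low} with $X=S/s$ and $a\downarrow1$. For the upper
bound, note that $u_a\le4/s^2$ for $a\le b$. By Lemma~\ref{lem:trade}, it suffices to show
$F(1,u)\le200\,\Gamma_s$ for $u\le4/s^2$.

Let $\lambda_i$ be the eigenvalues of $\Sigma_s$. Split the space into the span of the eigenvectors
with $\lambda_i\le1$ and its complement. Let $G^\circ$ be the Gram matrix of the gradients projected
onto the first part. We apply the chain rule to $\bar F(u)$. Lemma~\ref{lem:pair} bounds the KL
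divergence on the first part. Conditionally on that part, the complement is a mixture of shifted
Gaussians, and convexity of KL bounds its expected contribution by
$\frac u2s^2\sum_{\lambda_i>1}\lambda_i$. Thus
\[
F(1,u)\le\frac{2|m|^2}{s^2}+2\sum_{\lambda_i>1}\lambda_i
+\frac{\bar q^{\,2}}2\sum_{x,y}\big(e^{uG^\circ_{xy}}-1-uG^\circ_{xy}\big).
\]
Here $|uG^\circ_{xy}|\le4$, and $e^z-1-z\le3.1z^2$ for $|z|\le4$. Also $\bar q\le2q(1-q)$ and
$q^2(1-q)^2\|G^\circ\|_{\mathrm F}^2=s^4\sum_{\lambda_i\le1}\lambda_i^2$. So the last term is at most
$100\sum_{\lambda_i\le1}\lambda_i^2$. Conclude with
$\min\{\lambda,\lambda^2\}\le2\lambda^2/(1+\lambda)$.
\end{proof}

\section{Optimality of the Unlearning Time}\label{app:lower}

For the lower bounds, we measure weights in units of $\eta\sigma$ and let the retained points have
zero gradient. The forget gradients are constant vectors $g_x$ with Gram matrix $G$. Put
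$v_x=-g_x/\sigma$, so $|v_x|\le1$. In these units a training step adds $S+Z$ and a step on $\data'$
adds $Z$, where now $S=\sum_xB_xv_x$. The vector $S$ has covariance $\Sigma=\Sigma_\sigma$, and
$|\E S|^2=\Gamma'$.

\begin{lemma}\label{lem:test}
There is a $1$-Lipschitz function $\varphi$ with $\E\varphi(S+Z)-\E\varphi(Z)\ge\sqrt{\Gamma/513}$.
\end{lemma}

\begin{proof}
A linear function achieves the gap $\sqrt{\Gamma'}$, which suffices if $\Gamma''=0$. Otherwise let
$\Omega=\Sigma(I+\Sigma)^{-1}/\sqrt{8\Gamma''}$. Then
\[
\tr[\Omega^2(I+\Sigma)]=\tfrac18,\qquad \|\Omega\|_{\mathrm{op}}\le\tfrac12,\qquad
\tr[\Omega\Sigma]=\sqrt{\Gamma''/8}.
\]
The function $\varphi(y)=\inf_{y'}\{\frac12y'^\top\Omega y'+|y-y'|\}$ is convex and $1$-Lipschitz.
It equals $\frac12y^\top\Omega y$ wherever $|\Omega y|\le1$.

Add the centered terms $(B_x-q)v_x$ to $Z$ one at a time, and let $Y$ be the sum just before the term
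for $x$. Since $\E|\Omega Y|^2\le1/8$, the event $|\Omega Y|\le1/2$ has probability at least $1/2$.
On this event the next sum stays in the quadratic region, so the conditional expected increase of
$\varphi$ is $\frac12q(1-q)v_x^\top\Omega v_x$. Off this event the conditional expected increase is
nonnegative, by Jensen's inequality. Summing over $x$,
\[
\E\varphi(S-\E S+Z)-\E\varphi(Z)\ge\tfrac14\tr[\Omega\Sigma]=\sqrt{\Gamma''/128}.
\]
Restoring the mean loses at most $\sqrt{\Gamma'}$. The better of the two test functions therefore has
gap at least $\max\{\sqrt{\Gamma'},\sqrt{\Gamma''/512}\}\ge\sqrt{\Gamma/513}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Upper bounds.} Take $\gamma=1/2$. Log-Sobolev constants add under convolution, so
$\vartheta=1-1/(2\tau)$ is a forgetting factor at this split, and $\sum_{i\ge1}\vartheta^i=2\tau-1$.
Let $\beta=1+\theta^k(\alpha-1)$. As $\nu_T=\pi$, \eqref{eq:conv} and Theorem~\ref{thm:path} give
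\[
D_\alpha(\rho_k\|\nu_T)\le\frac{\alpha\theta^k}\beta D_\beta(\mu_T\|\nu_T)
\le\alpha\theta^k(2\tau-1)\sup_wj_\beta(w).
\]
Under the hypotheses of (a), Theorem~\ref{thm:group}(b) applies with $s^2=\sigma^2/2$ and gives
$j_\beta\le200\,\Gamma_s\le800\,\Gamma$. If $q=1$, then $j_\beta=\Gamma'$ for all $\beta$, and
$2\tau-1=\tau(1+\theta)$.

\emph{Lower bound in (b).} Choose the weight decay so that a step on $\data'$ is
$w\mapsto\sqrt\theta\,w+Z$. Then $\pi=N(0,\tau I)$. The law before the noise is added is
$N(0,(\tau-1)I)$, so $\theta$ is a forgetting factor at split $0$. After division by $\sqrt\tau$, the
unlearned weights have the law of $X+Z$, where
\[
X=\tau^{-1/2}\sum_{i=k}^{T+k-1}\theta^{i/2}S_i
\]
and the $S_i$ are independent copies of $S$. We have
\[
|\E X|^2=\tau(1+\sqrt\theta)^2(1-\theta^{T/2})^2\theta^k\,\Gamma',\qquad
\mathrm{Cov}(X)=\theta^k(1-\theta^T)\Sigma .
\]
Apply Lemma~\ref{lem:low}, together with $(t\lambda)^2/(1+t\lambda)\ge t^2\lambda^2/(1+\lambda)$ for
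$t\in[0,1]$.

\emph{Lower bound in (a).} We add one coordinate $z$, which accumulates the statistic $\varphi$ of
Lemma~\ref{lem:test}. Define $\omega,p>0$ by
\[
\omega^2=\frac{\tau-1}{2k},\qquad p^2=1-\frac{1+\omega^2}\tau=\theta\Big(1-\frac1{2k}\Big).
\]
Choose $r$ so that a training step is
\[
(y,z)\ \mapsto\ \big(S+Z,\ \ pz+\omega\varphi(y)+Z'\big),
\]
where $(Z,Z')$ is the Gaussian noise. A step on $\data'$ omits $S$.

Under the stationary law, $y\sim N(0,I)$ is independent of
$z=\sum_{i\ge0}p^i(\omega\varphi(Z_i)+Z_i')$. This is a function of independent standard Gaussians
with squared Lipschitz constant at most $(1+\omega^2)/(1-p^2)=\tau$, so its law satisfies
$\mathrm{LSI}(\tau)$. In the same way, the law of $(0,\,pz+\omega\varphi(y))$ has log-Sobolev constant
at most $p^2\tau+\omega^2=\tau-1$. Hence $\theta$ is a forgetting factor at split $0$, and the
instance is admissible.

Compare unlearning with $T+k$ steps on $\data'$, which produce the law $\pi=\nu_T$. Only
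$y_1,\dots,y_T$ are affected by the forget set. In both runs,
\[
z_{T+k}=\zeta z_{T+1}+R,\qquad \zeta=p^{k-1},
\]
where $R$ is independent of $z_{T+1}$, has the same law in both runs, and satisfies
$\mathrm{LSI}(\tau)$. The mean of $z_{T+1}$ under unlearning exceeds its stationary mean by
\[
\Delta\ \ge\ \omega\,\frac{1-p^T}{1-p}\sqrt{\frac\Gamma{513}}\ \ge\
\frac{\omega\tau}4\sqrt{\frac\Gamma{513}} .
\]
Here we used $p^T\le e^{-1/2}$ and $1-p\le1-p^2\le3/(2\tau)$.

For $\lambda>0$, take $h$ proportional to $e^{(\alpha-1)\lambda z}$ in \eqref{eq:dual}:
\[
D_\alpha(\rho_k\|\pi)\ge\alpha^*\ln\E_{\rho_k}e^{(\alpha-1)\lambda z}-\ln\E_\pi e^{\alpha\lambda z}.
\]
By independence, the right side is the sum of a contribution from $R$ and one from $\zeta z_{T+1}$.
If a real variable $X$ satisfies $\mathrm{LSI}(\tau)$, Herbst's argument gives
\[
\frac{d}{dt}\Big(\frac1t\ln\E e^{tX}\Big)=\frac{\Ent(e^{tX})}{t^2\,\E e^{tX}}\le\frac\tau2 .
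\]
Integrating from $(\alpha-1)\lambda$ to $\alpha\lambda$ shows that $R$ contributes at least
$-\alpha\lambda^2\tau/2$. For $\zeta z_{T+1}$, use Jensen's inequality under unlearning and Herbst's
bound under stationarity. Its contribution is at least
$\alpha\lambda\zeta\Delta-\alpha^2\lambda^2\zeta^2\tau/2$. Optimizing over $\lambda$,
\[
D_\alpha(\rho_k\|\pi)\ge\frac{\alpha\zeta^2\Delta^2}{2\tau(1+\alpha\zeta^2)} .
\]
Finally, $\zeta^2\ge p^{2k}\ge\theta^k/2$, $\ \alpha\zeta^2\le\alpha\theta^{k-1}\le2$, and
$\omega^2\ge\tau/(4k)$. Substituting these gives the claim with $c_0=1/(4\cdot10^5)$.
\end{proof}

\end{document}
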